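# The optimal group size for private multiclass multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large must a group be for a private algorithm to calibrate a classifier on it? For $k$ classes and a collection $C$ of overlapping groups, we show that the answer is $(\alpha^{-k}+\alpha^{-2}\log|C|)/\epsilon$, up to logarithmic factors. Here $\alpha$ is the calibration error and $\epsilon$ is the privacy parameter. Our post-processing algorithm satisfies pure differential privacy, works on every dataset, and returns a deterministic predictor. In each group, however large, at most this many individuals lie in miscalibrated level sets. This saves a factor $1/\alpha$ over calibrating each prediction bucket separately. The matching lower bound holds even under approximate privacy. The algorithm is not computationally efficient.

## 1 Introduction

Multicalibration asks that predicted probabilities be accurate within each of many overlapping groups. Differential privacy limits what a predictor may reveal about any record. Small groups are where these goals conflict most, so the natural measure of the conflict is the smallest group that can be served.

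Fishman, Mugunthan and Tanzer [9] study this question for binary outcomes. Their main theorem states an $\epsilon$-private algorithm with error $O\big(\sqrt{\log(|C|/\beta)/(\epsilon m)}\big)$ and failure probability $\beta$. In their algorithm and proof, $m$ is the minimum size of a *cell*, the intersection of a group with a bucket of predictions. Smaller cells are skipped. Accuracy $\alpha$ with $k$ classes takes about $\alpha^{-(k-1)}$ buckets, so a guarantee of this kind can leave $\alpha^{-(k+1)}\log|C|/\epsilon$ members of a group uncovered.

We remove a factor $1/\alpha$ from this bound and show that the result is optimal. Below, $k$ is fixed and logarithms of $n/(\alpha\beta)$ are omitted, where $n$ is the size of the dataset.

- We give an $\epsilon$-private algorithm for which, in every group, the level sets with error above $2\alpha$ contain at most
$$m=\frac{\alpha^{-k}+\alpha^{-2}\log|C|}{\epsilon}$$
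records. Every group with at least $m$ records also has expected calibration error at most $2\alpha$, even if it is a tiny fraction of the data (Theorem 1). For polynomially many groups, this improves the error on groups of size $m$ from $(\epsilon m)^{-1/(k+1)}$ to $(\epsilon m)^{-1/k}$.
- We extend the guarantee on expected calibration error to unseen data (Theorem 3). For polynomially many groups, the resulting sample complexity is optimal.
- We prove that both terms of $m$ are necessary for expected calibration error $\alpha$, even under approximate privacy (Theorem 4).

Section 2 gives definitions and earlier work. Section 3 presents and analyzes the algorithm. Section 4 evaluates it against lower bounds, and Section 5 concludes.

## 2 Background and Related Work

Let $d=k-1$, and encode the classes as $0,e_1,\dots,e_d\in\mathbb R^d$, with convex hull $\mathcal Y$. A dataset is a list of $n$ records $(x_i,y_i)\in X\times\mathcal Y$. For $A\subseteq X$, let $n(A)$ be the number of records with $x_i\in A$, and let $\sum_A$ denote summation over those records. Unmarked norms are Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$.

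### 2.1 Privacy

**Definition 1. *Differential privacy* [8].** Two datasets are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le\exp(\epsilon)\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and events $E$. It is $\epsilon$-DP if $\delta=0$.

Features and labels are both protected. Privacy parameters add under adaptive composition.

We use the exponential mechanism [15]. Suppose that every value of a score $\Phi$ changes by at most $\Delta$ between neighbors. Then sampling with weight $\exp(\eta\Phi)$ against a fixed base measure is $2\eta\Delta$-DP.

### 2.2 Fairness

Multicalibration is due to Hébert-Johnson et al. [11]. We measure it on exact level sets, without bucketing.

**Definition 2. *Calibration error and excess.*** Let $p:X\to\mathbb R^d$ have finite range, let $S\subseteq X$, and put $S_v=S\cap p^{-1}(v)$. Define
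$$\operatorname{Err}(p,S)=\sum_v\Big\|\sum_{S_v}(y-v)\Big\|,\qquad 
\operatorname{Exc}_\alpha(p,S)=\sum_v\Big(\Big\|\sum_{S_v}(y-v)\Big\|-\alpha\, n(S_v)\Big)_+ .$$

The expected calibration error on $S$ is $\operatorname{Err}(p,S)/n(S)$. A bound $\operatorname{Exc}_\alpha(p,S)\le\alpha m$ has two consequences:

1. $\operatorname{Err}(p,S)\le\alpha(n(S)+m)$.
2. The sets $S_v$ whose mean outcome is more than $2\alpha$ from $v$ hold at most $m$ records in total. Hence $p$ is $2\alpha$-calibrated outside a $\gamma$ fraction of $S$ whenever $n(S)\ge m/\gamma$.

Without privacy, Collina et al. [4] show that binary multicalibration has sample complexity $\tilde\Theta(\alpha^{-3})$ for polynomially many groups. Noarov and Roth [16] attain this rate with deterministic predictors, and identify repeated feature values as the obstacle to rounding. Lu et al. [14] obtain exponent $d+2$ for properties with $d$ levels, and Okoroafor [17] treats oracle efficiency and swap multicalibration.

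### 2.3 Privacy ∩ Fairness

Hébert-Johnson et al. [11] use privacy as a tool for generalization. Fishman et al. [9] make it a requirement and pursue it with the Numeric Sparse mechanism. Their proof bounds the number of updates by the reciprocal of the update size. This step is invalid, because each of many disjoint groups may need its own update. We do not rely on it. Theorem 2 recovers their stated accuracy by another mechanism, though not their running time.

Fitzsimons [10] and Zou [19] recently obtained error $O\big(\sqrt{\log|X|\log|\mathcal Q|/(\epsilon n)}\big)$ for a workload $\mathcal Q$ of statistical queries under pure privacy, the latter in polynomial time. Their workloads are fixed in advance and their error is relative to $n$. Our tests depend on the predictor, and our error is relative to each group.

We borrow three ideas:

- Minimizing loss plus a size penalty leaves no simple improving update. Błasiok et al. [2] use this for multicalibration.
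- A learned model can stand in for an outcome against simple tests [7, 18].
- Reweighting two kinds of points can cancel their biases. This underlies hardcore sets [3, 12, 18].

## 3 Our Approach

**Theorem 1.** *Fix $k\ge2$. Let $C$ be a finite collection of subsets of $X$, let $p_0:X\to\mathcal Y$ be a public initial predictor, and let $\epsilon\in(0,1]$ and $\alpha,\beta\in(0,1/2]$. There is an $\epsilon$-DP algorithm that, on every dataset of $n$ records, with probability at least $1-\beta$ outputs a deterministic $p:X\to\mathcal Y$ such that, for all $S\in C$,*
$$\operatorname{Exc}_\alpha(p,S)\le\alpha m,\qquad\text{where}\quad m=\frac{\alpha^{-k}+\alpha^{-2}\log|C|}{\epsilon}\,\log^{O(1)}\frac n{\alpha\beta},$$
*and $\sum_S\|y-p\|^2\le\sum_S\|y-p_0\|^2+O(\alpha)(n(S)+m)$.*

A private correction of magnitude at most $R$ can calibrate $K$ level sets with excess about $RK/(\alpha\epsilon)$. We therefore fit corrections of decreasing magnitude. A point whose corrections all stay small reaches $R=\alpha$, where we can afford the full grid of $\alpha^{-d}$ values.

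Any other point receives a large correction at some scale $R$, so its outcome differs predictably from its previous prediction. We *dilute* such points with other points until one coordinate of the mean outcome lies on a grid of spacing about $R$. This needs only about $\alpha^{-(d-1)}/R$ level sets. In both cases $RK\approx\alpha^{-(d-1)}$, whereas unrestricted corrections on the full grid give $\alpha^{-d}$.

### 3.1 Private Fitting

A *menu* is a countable list of entries, possibly repeated, with costs $c$ satisfying $\sum\exp(-c)\le1$. Choosing from two menus in succession adds their costs. Merging $O(1)$ menus adds $O(1)$ to each cost.

Suppose each state has a public menu of successor states. A *program* $P$ is a finite sequence of successive choices starting from a fixed state $z_\emptyset$. Write $z_P$ for its final state. If its choices cost $c_1,\dots,c_\ell$, put $c(P)=1+\sum_i(c_i+1)$. Programs themselves form a menu, since $\sum_{\ell\ge0}\exp(-\ell-1)<1$.

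**Lemma 1.** *Let $\Phi$ be a bounded score, $\lambda\ge1$ and $\eta,b>0$. Sample $P$ with weight $\exp(\eta\Phi(z_P)-\lambda c(P))$. Each of the following fails with probability at most $\exp(-b)$.*

*(a) Every successor $z'$ of $z_P$, of cost $c$, satisfies $\eta(\Phi(z')-\Phi(z_P))\le\lambda(c+1)+b$.*

*(b) $(\lambda-1)c(P)\le\eta(\Phi(z_P)-\Phi(z_\emptyset))+\lambda+b$.*

*Proof.* Extend each program violating (a) by one violating choice. This map is injective and multiplies weight by more than $\exp(b)$, which proves (a). A program violating (b) has weight at most $\exp(-c(P)-b)$ times that of the empty program. Summing over $P$ proves (b). □

This already gives the cell-wise accuracy stated in [9].

**Theorem 2.** *Let $k=2$ and $m\ge1$, and partition $[0,1]$ into $\ell$ buckets. There is an $\epsilon$-DP algorithm whose output $p$, with probability at least $1-\beta$, has mean residual at most*
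$$\alpha=\sqrt{\frac{2+2\log(2\ell|C|/\beta)}{\epsilon m}}$$
*in absolute value on every cell $S\cap p^{-1}(I)$ with $S\in C$, $I$ a bucket, and at least $m$ records.*

*Proof.* The states are predictors. A successor adds $\pm\alpha$ on one cell and clips to $[0,1]$, at cost $\log(2\ell|C|)$. Use $\Phi(p)=-\sum_X(y-p)^2$, which has sensitivity $1$, with $\eta=\epsilon/2$, $\lambda=1$ and $b=\log(1/\beta)$. By Lemma 1(a), no successor gains more than $\alpha^2m$. Correcting a violating cell $A$ would gain more than $\alpha^2n(A)$. □

**Parameters.** For Theorem 1, set
$$J=\Big\lceil J_0\log\frac n{\alpha\beta}\Big\rceil,\qquad \eta=\frac{\epsilon}{J^{13}},\qquad\theta=\frac1{4J},\qquad \Gamma=\frac{\alpha^{-d}+\alpha^{-1}\log(2|C|)}{\epsilon}.$$
Here $J_0$ is a sufficiently large constant depending on $k$. The $O(\cdot)$ constants in the lemmas below do not depend on $J_0$. In this section, $\tilde O(\cdot)$ hides a factor $J^{O(1)}$.

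For $0\le j\le J$, put $R_j=J^2(\alpha/J^2)^{j/J}$ and $w_j=\theta R_j$. Thus $R_0=J^2$, $R_J=\alpha$ and $R_j\le R_{j-1}\le2R_j$.

**The fit.** The procedure $\operatorname{Fit}(W,Y,R,\lambda)$ takes a public set $W\subseteq X$ and a public vector-valued target $Y(x,y)$. Its states are functions $z$ on $X$ with $\|z(x)\|_\infty\le R$, starting from $0$. Its menus list increments to be added to $z$. It samples a program $P$ as in Lemma 1, with
$$\Phi(z)=\frac1R\sum_W\Big(\langle Y,z\rangle-\tfrac12\|z\|^2\Big),$$
and returns $z=z_P$.

Except with probability $2\exp(-J)$, the fit *succeeds*, meaning that the next two inequalities hold. For every increment $ah$ of cost $c$ in the menu of $z$, where $a>0$ is a scalar,
$$\sum_W\langle Y-z,h\rangle\le\frac a2\sum_W\|h\|^2+\frac R{a\eta}\big(\lambda(c+1)+J\big).\tag{F1}$$
Also,
$$(\lambda-1)c(P)+\frac\eta{2R}\sum_W\|z\|^2\le\frac\eta R\sum_W\langle Y,z\rangle+\lambda+J.\tag{F2}$$

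Every fit below has dimension at most $2d+1$ and satisfies $R,\|Y\|_\infty\le J^5$. Its score therefore has sensitivity $O(J^5)$, so the fit is $J^6\eta$-DP.

### 3.2 The Algorithm

Replacing each point by its vector of group memberships, we may assume that $X$ is finite. Draw a public uniformly random function $\psi:X\to\{0,\dots,2^J-1\}$. Write $\lfloor\cdot\rfloor_\alpha$ for rounding each coordinate down to a multiple of $\alpha$. For $e\in\{\pm e_1,\dots,\pm e_d\}$ and a vector $u$, write $u_e=\langle u,e\rangle$.

**Algorithm 1 — Meta-algorithm**

1. Set $W=X$.
2. Repeat $J^5$ times:
   - obtain a set $T\subseteq W$ and predictions $v$ from Algorithm 2;
   - on $T$, let $p$ be the Euclidean projection of $v$ onto $\mathcal Y$;
   - remove $T$ from $W$.
3. Set $p=0$ on $W$ and return $p$.

**Algorithm 2 — Oracle**

1. Set $W_0=W$ and $f_{-1}=0$.
2. For stages $j=0,\dots,J$, compute
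$$z_j=\operatorname{Fit}(W_j,\;y-f_{j-1},\;R_j,\;3j+3),$$
$$f_j=f_{j-1}+z_j,\qquad W_{j+1}=W_j\cap\{\|z_j\|_\infty\le w_j\}.$$
3. For each $1\le j\le J$ and each $e$, put $r=y-f_{j-1}$ and $s=\mathbf 1[(z_j)_e>w_j]$. Compute the *dilution fit*
$$\zeta=\operatorname{Fit}\big(W_j,\;(w_js,\,sr,\,r),\;J^3R_j,\;J^6\big).$$
4. Return one of $2dJ+1$ candidates, chosen uniformly. One candidate is $(W_{J+1},\lfloor f_J\rfloor_\alpha)$. The others are the dilution candidates defined next, one for each $(j,e)$.

Note that $\|f_j\|_\infty\le(J+1)J^2$ everywhere.

**Dilution.** Fix $j$, $e$ and the base $f=f_{j-1}$, and abbreviate $R=R_j$ and $w=w_j$. Write a state of the dilution fit as $\zeta=(wq,A,B)$, so that $q,A,B$ are predictions of $s,sr,r$.

Let $\tau(x)\in[w/8,w/4)$ be the number with $f_e(x)+\tau(x)\in(w/8)\mathbb Z$. Define
$$E_1=\{\|\zeta\|_\infty>J^3R/2\},\qquad E_2=\{q<J^{-2}\}\setminus E_1,$$
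$$E_3=\{A_e\le q\tau\}\setminus E_1,\qquad E_4=\{B_e\ge\tau\}\setminus E_1,$$
and let $H$ be the complement of their union. On $H$ there is a unique $t(x)\in(0,1)$ with
$$(1-t)(A_e-q\tau)+t(B_e-\tau)=0.$$
On $H$, put
$$\rho=\frac{(1-t)A+tB}{(1-t)q+t},\qquad v=\lfloor f+\rho\rfloor_\alpha .$$
Then $\rho_e=\tau$ and $\|\rho\|_\infty\le J^5R$. These objects are functions of $f$ and $\zeta$; their definitions do not refer to $s$.

The dilution candidate is $(T,v)$, where $T$ contains each $x\in H\cap W_j$ independently with probability
$$\pi(x)=(1-t)s+t.$$
In particular, $T$ contains every point of $H\cap W_j$ with $s=1$.

The vector $f+\rho$ lies in $[-J^8,J^8]^d$, and its $e$-coordinate lies in $(w/8)\mathbb Z$. So $v$ takes values in a fixed set $V$ of size $\tilde O(\alpha^{-(d-1)}/R)$. Let
$$\mathcal G=\{H\cap S\cap v^{-1}(U):S\in C,\ U\subseteq V\},\qquad K=|V|+\log(2|C|).$$
Since $\alpha\le R\le J^2$,
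$$RK/\epsilon=\tilde O(\alpha\Gamma),\qquad K/\epsilon=\tilde O(\Gamma),\qquad K/(\epsilon R)=\tilde O(\Gamma/\alpha).\tag{1}$$

**Menus for dilution.** At state $\zeta$, the menu for $(j,e,f)$ contains the following increments.

- **(D1)** $wJ^{-2}$ times each of $\mathbf 1_{E_2}(1,0,0)$, $\mathbf 1_{E_3}(-\tau/w,e,0)$ and $\mathbf 1_{E_4}(0,0,-e)$, at cost $O(1)$.
- **(D2)** $-wJ^{-2}\mathbf 1_G(1,0,0)$. Here either $G\in\mathcal G$, at cost $O(K)$, or $G$ is the intersection of $H$ with one fiber of $\psi$, at cost $O(J)$.
- **(D3)** $\alpha J^{-16}\mathbf 1_Gh_\sigma$ for $G\in\mathcal G$ and $\sigma:V\to\{\pm1\}^d$, at cost $O(K)$, where
$$h_\sigma=\big(-(1-t)\langle\rho,\sigma(v)\rangle/w,\ \ (1-t)\sigma(v),\ \ t\sigma(v)\big).$$
This vector satisfies $\|h_\sigma\|\le J^7$.
- **(D4)** $R\,\mathbf 1_G\,\phi(\psi(x))\,(0,0,e_l)$ for $1\le l\le d$. Here $\phi$ vanishes outside $\ell\ge1$ disjoint intervals, and on each interval it equals some Walsh function or its negative. (A Walsh function is a $\pm1$ parity of a subset of the $J$ binary digits.) The cost is $O(\ell J)$ for $G=H$ and $O(K+\ell J)$ for $G\in\mathcal G$.

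Counting the choices shows that these costs define a menu. Each increment vanishes on $E_1$ and has entries of magnitude at most $R$, so it leads to a valid state.

**Menus for the stages.** We define these for every base $f$ by downward induction on $j$. At state $z$, let $I=\{\|z\|_\infty\le w_j\}$.

- **(S1)** If $j\ge1$, include $-w_j\mathbf 1[z_e>w_j]\mathbf 1_{E_3}e$ at cost $c(Q)+O(1)$. Here $e$ is arbitrary, $Q$ is any dilution program for $(j,e,f)$, and $E_3$ comes from the final state of $Q$.
- **(S2)** If $j<J$, let $P$ be any stage-$(j+1)$ program with base $f+z$. Let $Q$ be any dilution program for $(j+1,e,f+z)$, for any $e$. Take $A,B,E_4$ from the final state of $Q$, and put $s=\mathbf 1[(z_P)_e>w_{j+1}]$. Include:
  - (a) $(1-\theta)R_j\,\mathbf 1_I\,z_P/R_{j+1}$, at cost $c(P)+O(1)$;
  - (b) $(R_j/4)\,\mathbf 1_I\,(sA+B)/(J^3R_{j+1})$, at cost $c(P)+c(Q)+O(1)$;
  - (c) $(w_{j+1}/8)\,\mathbf 1_{I\cap E_4}\,e$, at cost $c(Q)+O(1)$.
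- **(S3)** If $j=J$, let $v=\lfloor f+z\rfloor_\alpha$, which takes values in a fixed set $V'$ of size $\tilde O(\alpha^{-d})$. Include $(\alpha/2)\mathbf 1_{I\cap S\cap v^{-1}(U)}\sigma(v)$ for all $S\in C$, $U\subseteq V'$ and $\sigma:V'\to\{\pm1\}^d$, at cost $O(|V'|+\log|C|)$.

These costs define a menu because programs form menus. All increments keep the state within radius $R_j$. No menu refers to the data. Each stage is thus tested against every program that the relevant later fits could return.

### 3.3 Progress

**Lemma 2.** *Suppose that all fits in a call to Algorithm 2 succeed, and that $N=n(W)\ge J^{16}/(\eta\alpha)$. Then some candidate is certain to contain at least $N/J^2$ records.*

*Proof.* At stage $0$, inequality (F2) and $2\langle y,z\rangle\le2+\|z\|^2/2$ give $\sum_W\|z_0\|^2\le6N$. Since $w_0=J/4$, at most $N/4$ records leave at this stage.

If $n(W_{J+1})\ge N/2$, we are done. Otherwise some pair $(j,e)$ with $j\ge1$ has
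$$\sum_{W_j}s\ge\frac N{8dJ}.\tag{2}$$
Fix this pair. For the rest of the proof, restrict all sums and counts to $W_j$. Let $P$ be the program sampled at stage $j$, and let $Q$ be the sampled dilution program. We absorb additive terms using $\eta RN\ge J^{16}$.

*Step 1: $P$ is short.* Apply (F2) at stage $j$, and then (F1) at stage $j-1$ with (S2a):
$$(3j+2)c(P)\le\eta\sum\langle r,z_j/R\rangle+O(J)\le\frac{3j}{1-\theta}\,c(P)+O(\eta RN).$$
Since $(3j+1)\theta\le1$, we have $3j/(1-\theta)\le3j+1$. Hence $c(P)=O(\eta RN)$.

*Step 2: $Q$ is much shorter.* By (F1) at stage $j-1$ with (S2b),
$$\frac\eta{J^3R}\sum\langle r,sA+B\rangle\le O(\eta RN)+O(J)\big(c(P)+c(Q)\big).$$
The dilution target satisfies $\langle Y,\zeta\rangle\le wJ^3R+\langle r,sA+B\rangle$. So (F2) for the dilution fit gives
$$\big(J^6-O(J)\big)c(Q)+\frac\eta{2J^3R}\sum\|\zeta\|^2\le O(J\eta RN).$$
Thus $\sum\|\zeta\|^2=O(J^4R^2N)$, and
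$$c(Q)+1=O(\eta RN/J^5),\qquad n(E_1)=O(N/J^2).\tag{3}$$

*Step 3: the other exceptional sets.* Apply (F1) to the three increments (D1). After dividing by $w$, the last term of (F1) is $O(J^{13}/(\eta R))=O(N/J^2)$. Using the inequality that defines each set, we obtain
$$\sum_{E_2}s\le O\Big(\frac N{J^2}\Big),\qquad
\sum_{E_3}s(r_e-\tau)\le O\Big(\frac{wN}{J^2}\Big),\qquad
\sum_{E_4}(\tau-r_e)\le O\Big(\frac{wN}{J^2}\Big).\tag{4}$$

Next apply (F1) at stage $j$ with (S1), recalling that $(z_j)_e>w$ where $s=1$. Apply it also at stage $j-1$ with (S2c). In both cases the last term is $O(J^2)(c(Q)+1)/\eta$, which is $O(wN/J^2)$ by (3). Therefore
$$\sum_{E_3}s\Big(\frac w2-r_e\Big)\le O\Big(\frac{wN}{J^2}\Big),\qquad
\sum_{E_4}\Big(r_e-\frac w{16}\Big)\le O\Big(\frac{wN}{J^2}\Big).\tag{5}$$

Add the corresponding inequalities of (4) and (5). Since $w/8\le\tau<w/4$, both $\sum_{E_3}s$ and $n(E_4)$ are $O(N/J^2)$. By (2), the candidate contains at least
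$$\sum_Hs\ge \frac N{8dJ}-O\Big(\frac N{J^2}\Big)\ge \frac N{J^2}$$
records. □

### 3.4 Calibration

**Lemma 3.** *Suppose that $\psi$ is injective on the feature values in the dataset, and that all fits in a call to Algorithm 2 succeed. Except with probability $\exp(-J)$, the returned candidate satisfies*
$$\operatorname{Exc}_{3d\alpha}(v,S\cap T)=\tilde O(\Gamma)\qquad\text{for all }S\in C.$$

*Proof.* The Euclidean norm is at most the $\ell_1$ norm. So it suffices to show, for all $S\in C$, all sets $U$ of values and all sign maps $\sigma$, that
$$\sum_{T\cap S\cap v^{-1}(U)}\langle\sigma(v),y-v\rangle\le3d\alpha\,n\big(T\cap S\cap v^{-1}(U)\big)+\tilde O(\Gamma).\tag{6}$$
Rounding predictions to multiples of $\alpha$ contributes at most $d\alpha$ per record. For the candidate $W_{J+1}$, inequality (6) then follows directly from (F1) with (S3).

Now take a dilution candidate, and restrict all sums and counts to $W_j$. Fix $G=H\cap S\cap v^{-1}(U)$ and $\sigma$.

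*Step 1: counts.* Apply (F1) with (D2), using $q\ge J^{-2}$ on $H$ and then (1):
$$\frac{n(G)}{2J^2}\le\sum_Gs+\tilde O\Big(\frac K{\epsilon R}\Big)\le n(G\cap T)+\tilde O(\Gamma/\alpha).\tag{7}$$
Let $F$ be the set of distinct feature values of the dataset that lie in $G\cap W_j$ and have $s=0$. The same argument for one fiber of $\psi$, at cost $O(J)$, gives
$$n(\{x\})=\tilde O\big(1/(\epsilon R)\big)\qquad\text{for }x\in F.\tag{8}$$

*Step 2: the mean.* The definition of $\rho$ says that $(1-t)A+tB=((1-t)q+t)\rho$. Hence
$$-(1-t)(s-q)\rho+(1-t)(sr-A)+t(r-B)=\pi\,(r-\rho).$$
It follows that $\langle Y-\zeta,h_\sigma\rangle=\pi\langle\sigma(v),r-\rho\rangle$. By (F1) with (D3), and by (1),
$$\sum_G\pi\,\langle\sigma(v),r-\rho\rangle\le\frac{\alpha\, n(G)}{2J^2}+\tilde O(\Gamma).\tag{9}$$

*Step 3: the variance.* Fix a coordinate $l$, and let $g_x=\sum_{\{x\}}(r_l-B_l)$. Apply (F1) with (D4), using the set $H$ and a one-point interval. Together with (8), this gives $|g_x|=\tilde O(1/\epsilon)$ for $x\in F$.

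Consider any interval $I$ of hash values. By Parseval's identity and injectivity of $\psi$, some Walsh function $\chi$ has
$$\Big|\sum_{x\in G\cap W_j,\ \psi(x)\in I}\chi(\psi(x))\,g_x\Big|^2\ge\sum_{x\in F,\ \psi(x)\in I}g_x^2 .$$
For disjoint intervals $I_1,\dots,I_\ell$, inequality (F1) with (D4) therefore gives
$$\sum_{i=1}^\ell\Big(\sum_{x\in F,\ \psi(x)\in I_i}g_x^2\Big)^{1/2}\le R\,n(G)+\frac Z2(K+\ell).$$
Here $Z=J^{O(1)}/\epsilon$, and we choose it large enough that also $|g_x|\le Z$ on $F$.

Scan $F$ in hash order, closing an interval whenever its sum of $g_x^2$ reaches $Z^2$. This produces $\ell$ intervals with sums in $[Z^2,2Z^2]$ and a remainder below $Z^2$. The last display gives $\ell Z\le2R\,n(G)+ZK$. Thus
$$\sum_{x\in F}g_x^2\le(2\ell+1)Z^2=\tilde O\big(R\,n(G)/\epsilon+K/\epsilon^2\big).$$
Also $\|B-\rho\|=\tilde O(R)$, and (8) gives $R^2\sum_{x\in F}n(\{x\})^2=\tilde O(R\,n(G)/\epsilon)$. Summing over coordinates,
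$$\sum_{x\in F}\Big\|\sum_{\{x\}}(r-\rho)\Big\|^2=\tilde O\big(R\,n(G)/\epsilon+K/\epsilon^2\big).\tag{10}$$

*Step 4: rounding.* The sum $\sum_{G\cap T}\langle\sigma(v),r-\rho\rangle$ has expectation equal to the left side of (9). Its random terms are independent and indexed by $F$. There are $\exp(O(K))$ pairs $(G,\sigma)$. By Hoeffding's inequality, (10) and (1), except with probability $\exp(-J)$, every such sum exceeds its expectation by at most
$$\tilde O\Big(\sqrt{KR\,n(G)/\epsilon}+K/\epsilon\Big)=\tilde O\Big(\sqrt{\alpha\Gamma\, n(G)}+\Gamma\Big)\le\frac{\alpha\,n(G)}{2J^2}+\tilde O(\Gamma).$$
Adding (9) and using (7) bounds the sum by $2\alpha\,n(G\cap T)+\tilde O(\Gamma)$. Since $r-\rho=y-(f+\rho)$ and $d+2\le3d$, this proves (6). □

*Proof of Theorem 1.* The data are accessed only through at most $J^7$ fits, each $J^6\eta$-DP. The algorithm is therefore $\epsilon$-DP.

Call a round *lucky* if it selects the candidate with the largest guaranteed number of records, with ties broken in a fixed way. Given the past and the fits of the round, this has probability $1/(2dJ+1)$. Divide the rounds into $J^3$ blocks of $J^2$. Consider the event that:

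- all fits succeed;
- $\psi$ is injective on the data;
- the conclusion of Lemma 3 holds in every round;
- every block has a lucky round.

This event fails with probability at most
$$2J^7\exp(-J)+n^22^{-J}+J^5\exp(-J)+J^3\exp(-J/(3d))\le\beta.$$

Assume that it holds. Since $n(1-J^{-2})^{J^3}<1$, Lemma 2 shows that fewer than $J^{16}/(\eta\alpha)=\tilde O(\Gamma)$ records remain in $W$ at the end. Each contributes at most $1$ to the excess.

Projection onto $\mathcal Y$ does not increase the distance from a prediction to a mean outcome. Merging sets with the same prediction does not increase total excess, by the triangle inequality. Summing Lemma 3 over the rounds gives $\operatorname{Exc}_{3d\alpha}(p,S)=\tilde O(\Gamma)$. Running with $\alpha/(3d)$ in place of $\alpha$ proves the first assertion.

For the second, begin by adding to $C$ all sets $S\cap\{(p_0)_l\ge i\alpha\}$ with $1\le i\le1/\alpha$. This changes $m$ only by a logarithmic factor. Pointwise,
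$$\|y-p\|^2-\|y-p_0\|^2\le2\langle y-p,\,p_0-p\rangle.$$
We have $|\sum_S\langle y-p,p\rangle|\le\operatorname{Err}(p,S)$. Each $(p_0)_l$ is within $\alpha$ of $\alpha\sum_i\mathbf 1[(p_0)_l\ge i\alpha]$, and each added subset of $S$ has $\operatorname{Err}$ at most $\alpha(n(S)+m)$. Hence $|\sum_S\langle y-p,p_0\rangle|=O(\alpha)(n(S)+m)$ as well. □

### 3.5 Generalization

For a distribution $\mathcal P$ on records, define
$$\operatorname{Err}_{\mathcal P}(p,S)=\sum_v\big\|\mathbb E_{\mathcal P}[\mathbf 1_{S_v}(x)(y-v)]\big\|.$$

**Theorem 3.** *Suppose that the records are drawn independently from $\mathcal P$, and that*
$$n\ge\frac{\alpha^{-k}+\alpha^{-2}\log|C|}{\nu\min(\epsilon,\alpha)}\,\log^{c}\frac n{\alpha\beta}$$
*for a sufficiently large $c=c(k)$. There is an $\epsilon$-DP algorithm that, with probability at least $1-2\beta$, outputs a deterministic $p$ with $\operatorname{Err}_{\mathcal P}(p,S)=O(\alpha)\mathcal P(S)$ for all $S\in C$ with $\mathcal P(S)\ge\nu$.*

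*Proof.* We use the connection between privacy and generalization [6], in its posterior form [13]. Run Theorem 1 with privacy parameter $\min(\epsilon,\alpha)$, and condition on the output $p$. By Bayes' rule and privacy, the law of each record, given also the earlier records, has density between $\exp(-\alpha)$ and $\exp(\alpha)$ with respect to $\mathcal P$.

Let $h$ be determined by $p$, with $|h|\le\mathbf 1_S$. Its conditional mean is within $2\alpha\mathcal P(S)$ of $\mathbb E_{\mathcal P}h$, and its conditional second moment is at most $2\mathcal P(S)$. So the conditional expectation of $\exp(-\alpha h)$ is at most $\exp(-\alpha\mathbb E_{\mathcal P}h+4\alpha^2\mathcal P(S))$. Iterating and applying Markov's inequality,
$$\Pr\Big[n\,\mathbb E_{\mathcal P}h-\sum_Xh>5\alpha n\mathcal P(S)\ \Big|\ p\Big]\le\exp(-\alpha^2n\mathcal P(S)).$$

Apply this to $h=-\mathbf 1_S$ and to $h=\mathbf 1_S\langle\sigma(p),y-p\rangle/d$ for every sign map $\sigma$. The range of $p$ has size $\tilde O(\alpha^{-d})$, so the assumption on $n$ makes the total failure probability at most $\beta$. We obtain $n(S)\le4n\mathcal P(S)$ and
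$$\operatorname{Err}_{\mathcal P}(p,S)\le\sqrt d\,\operatorname{Err}(p,S)/n+5d\alpha\mathcal P(S).$$
Theorem 1 completes the proof, since $m\le n\nu$. □

## 4 Evaluation

We evaluate the algorithm by comparing it with what any private algorithm can achieve. Auxiliary notation in this section is local.

**Theorem 4.** *Fix $k\ge2$. Let $\alpha$ be sufficiently small, $0\le\delta\le\epsilon\le1/4$ and $M\ge\alpha^{-5}$. Each statement below holds for some collection of at most $M$ groups and every $(\epsilon,\delta)$-DP algorithm.*

*(i) There is $m_0=\Theta\big((\alpha^{-k}+\alpha^{-2}\log M)/\epsilon\big)$ with the following property. For every $n\ge2m_0$, there is a dataset of size $n$ on which, with probability more than $1/10$, some group with $n(S)\ge m_0$ has $\operatorname{Err}(p,S)>\alpha\,n(S)$.*

*(ii) Let $\nu\le1/2$. Suppose that, for every $\mathcal P$, the algorithm uses $n$ samples and with probability at least $9/10$ achieves $\operatorname{Err}_{\mathcal P}(p,S)\le\alpha\mathcal P(S)$ on all groups of mass at least $\nu$. Then*
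$$n=\Omega\Big(\frac{\alpha^{-k}}{\nu\min(\epsilon,\alpha)}+\frac{\alpha^{-2}\log M}{\nu\epsilon}\Big).$$

*Proof.* We use reconstruction in the style of Dinur and Nissim [5]. As in [4], calibration on suitable groups will force the predictor to reveal the conditional means.

We give two instances. Each has a set $X_0$ of $N$ points, hidden bits $b\in\{0,1\}^{X_0}$, and mean outcomes $\mu_x=\mu_x^0+hb_xe_1$. Estimate $b_x$ by $\hat b_x=(p(x)_1-\mu^0_{x,1})/h$, clipped to $[0,1]$. We first show that the condition
$$\sum_v\Big\|\sum_{x\in S_v}(\mu_x-v)\Big\|\le3\alpha N\quad\text{for all groups }S\tag{11}$$
implies $\|\hat b-b\|_1\le N/10$.

Both instances use a four-wise independent family of $O(L^2)$ functions $\chi:[L]\to\{\pm1\}$, which exists by [1]. For uniform $\chi$ in the family, $\langle\chi,u\rangle$ has second moment $\|u\|^2$ and fourth moment at most $3\|u\|^4$. Hölder's inequality gives
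$$\mathbb E|\langle\chi,u\rangle|\ge\|u\|/\sqrt3.\tag{12}$$

*Instance A.* Let $X_0=[B]\times[L]$ with $B=\lfloor(\log_2M)/10\rfloor$, and let $\mu^0=0$ and $h=1$. The groups are $\{(i,j):\sigma_i\chi(j)=1\}$ for all $\chi$ and all $\sigma\in\{\pm1\}^B$.

Let $u_i$ be row $i$ of $b-\hat b$. Applying (11) to a group and its complement, with the best signs $\sigma$, gives $\sum_i|\langle\chi,u_i\rangle|\le6\alpha N$. By (12),
$$\|\hat b-b\|_1\le\sqrt L\sum_i\|u_i\|\le6\alpha\sqrt{3L}\,N.$$
This is at most $N/10$ for a suitable $L=\Theta(\alpha^{-2})$. Here $N/h=\Theta(\alpha^{-2}\log M)$.

*Instance B.* Let $X_0=[L]^d$, $h=1/(16dL)$ and $\mu^0_{x,l}=4h(L+x_l)$. Every class has probability at least $1/(4d)$. The groups are $\{x:\chi(x_l)=1\}$ and their complements, for all $\chi$ and $l$.

For a prediction $v$, define
$$u_{v,l}(j)=\sum_{x:\ p(x)=v,\ x_l=j}(\mu_{x,l}-v_l).$$
By (11) and (12), $\sum_v\|u_{v,l}\|=O(\alpha N)$ for each $l$.

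Choose $\hat x(v)\in\mathbb Z^d$ with $|v_l-4h(L+\hat x_l)|\le2h$ for all $l$. If $j\ne\hat x_l$, all terms of $u_{v,l}(j)$ have the same sign and magnitude at least $h|j-\hat x_l|$. By Cauchy–Schwarz, the number of points in this level set with $x_l\neq\hat x_l$ is at most
$$\sum_{j\ne\hat x_l}\frac{|u_{v,l}(j)|}{h|j-\hat x_l|}=O(\|u_{v,l}\|/h).$$

In a level set with two or more points, at least half of the points differ from $\hat x(v)$. Thus only $O(\alpha N/h)$ points share their prediction with another point. For a singleton level set $\{x\}$, we have $|\hat b_x-b_x|\le\|u_{v,1}\|/h$. Hence $\|\hat b-b\|_1=O(\alpha N/h)$, which is at most $N/10$ for a suitable $L=\Theta(1/\alpha)$. Here $N/h=\Theta(\alpha^{-k})$.

*Padding.* Add a point $*$ to every group, and add the group $\{*\}$. Also add a point $\circ$ that belongs to no group. Both new points have label $0$. Each instance still has at most $M$ groups.

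We give the points of $X_0$ equal weight, and give $*$ the same weight as all of $X_0$. The error on an original group $S$ is at most the sum of the errors on $S\cup\{*\}$ and $\{*\}$. So relative error $\alpha$ on the padded groups implies (11). An algorithm that always succeeds with probability at least $9/10$ therefore has $\mathbb E\|\hat b-b\|_1\le N/5$.

On the other hand, suppose that flipping any one bit changes the output law by at most $1/2$ in total variation. For uniform $b$, this gives $\mathbb E|\hat b_x-b_x|\ge1/4$ for every $x$, a contradiction. It remains to bound the effect of a flip. Note that changing one record changes the output law by at most $\epsilon+\delta\le2\epsilon$.

*Part (i).* Let $a=\lfloor1/(4\epsilon)\rfloor$. Give each $x\in X_0$ exactly $a/h$ records with mean $\mu_x$; all class counts are integers. Give $*$ another $m_0=Na/h$ records, and put the rest at $\circ$. A flip changes $a$ records, so it changes the output law by at most $1/2$. Taking the instance with larger $N/h$ proves (i).

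*Part (ii).* Give $X_0$ and $*$ mass $\nu$ each, and give $\circ$ the rest. The samples before and after a flip can be coupled to differ in $n\nu h/N$ records on average. Success therefore requires $n>N/(4\epsilon\nu h)$ in both instances.

In Instance B, the two sample laws also have Kullback–Leibler divergence $O(n\nu h^2/N)$. By Pinsker's inequality, success requires $n=\Omega(N/(\nu h^2))=\Omega(\alpha^{-(k+1)}/\nu)$. Taking the largest of these three bounds proves (ii). □

Theorem 1 gives expected calibration error $2\alpha$ on groups of size $m$. Part (i) thus shows that its value of $m$ is optimal up to powers of $\log(n/(\alpha\beta))$. Part (ii) shows the same for Theorem 3 when $|C|$ is polynomial in $1/\alpha$, or when $\epsilon\le\alpha$.

## 5 Conclusion

For every fixed number of classes, we determined the group size needed for private multicalibration, up to logarithmic factors. Pure privacy and a deterministic predictor achieve it, and approximate privacy does no better. For polynomially many groups, the population sample complexity has the same order as without privacy whenever $\epsilon\ge\alpha$.

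Two limitations remain. Our fits sample from distributions over programs, and we know no efficient implementation; the logarithmic factors are also large. In addition, when $\epsilon>\alpha$ and the number of groups is superpolynomial, our population bounds do not always match.
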